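# The Value of Coordinated Rollouts: A Tail-Index Law for Maximal-in-Range Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative maximal-in-range auction produces $K$ candidate feeds without seeing the bids and then displays the best one. Its designers must decide whether to coordinate the $K$ rollouts or draw them independently from one policy. Classical arguments guarantee independent draws a $1-1/e$ fraction of the welfare of the best range. We show that, for independent bids, the right constant is set by the tail of the bid distribution. If the tail is regularly varying with exponent $\alpha>1$, the worst-case fraction tends to exactly $(1-1/e)^{1/\alpha}$ as $K$ grows, where the worst case is over all externalities and all numbers of advertisers. The same constant is the threshold of polynomial-time approximability for choosing a range from a list of feeds. For an arbitrary bid distribution, we determine the asymptotic loss up to a constant factor, and thereby characterize when it vanishes. We also improve the classical factor $1/2$ for stationary points of per-rollout training to $\alpha/(\alpha+1)$. The guarantees follow from one dimension-free inequality, which bounds the total contribution of rarely winning feeds by a buyer's share of surplus at a posted price.

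## 1 Introduction

Online platforms display feeds in which the click-through rate (CTR) of an ad depends on the content around it. There are too many feeds to enumerate, and approximate optimization generally breaks the incentive guarantee of VCG. The Maximal-in-Range Transformer (MIRT) of Elahi et al. [1] therefore generates a bid-independent *range* of $K$ feeds and runs VCG over it. The generator is trained to maximize the expected welfare of the best feed in the range.

A good range must be diverse. MIRT gives each rollout its own embedding and, during training, forces rollouts to start with different items. The simpler alternative is to sample one shared policy $K$ times. Its objective is concave in the policy, but it wastes draws on repeats. We ask: **how much welfare is coordination among rollouts worth?**

The standard answer is at most a $1/e$ fraction. Sampling uniformly from the optimal range misses each of its feeds with probability about $1/e$, and the standard analysis writes off the entire welfare of a missed winner. In an auction, however, the runner-up takes its place. With a single slot, the runner-up is close when bids are lognormal and far behind when they are Pareto. With whole feeds the answer is less clear, because candidates share advertisers in arbitrary patterns and their welfares are strongly dependent. We show that, for Pareto-like and lognormal bids, no such pattern is asymptotically worse than a single slot.

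**Our Contributions.** In Section 2 we define a tail index $\xi\in[0,1]$ for every bid distribution. It is $1/\alpha$ for Pareto-like tails and $0$ for lognormal, exponential and bounded bids. In Section 3 we prove that a shared policy asymptotically attains a $(1-1/e)^{\xi}$ fraction of the optimum in every environment. This is exact for regularly varying tails, and we also find the exact rate for lognormal bids. In Section 4 we give a polynomial-time algorithm with the same ratio, prove a matching hardness result, and bound the welfare at stationary points of per-rollout training.

### 1.1 Related Work

**Maximal-in-range mechanisms.** Exact optimization over a bid-independent range, with VCG transfers, is strategyproof [2]. Elahi et al. [1] learn the range and bound the sample complexity of doing so. They experiment with exponential, uniform, lognormal and Pareto bids, but do not compare a generator with the best range of its size.

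**Maximizing an expected maximum.** Choosing a range is a segmentation problem [3], also called a solution portfolio problem [4]. For explicitly listed candidates, greedy selection achieves $1-1/e$ [5], which is optimal for unrestricted distributions [4, 6]. This remains the guarantee in recent work on portfolios [7]. Drygala et al. [4] obtain a constant factor for implicitly given matroid solutions with independent Bernoulli weights. Approximation schemes are known when the candidates' values are themselves independent [8, 9, 10], which here would require feeds with no advertiser in common. In a model of that kind, Peng et al. [11] show that tails govern the optimal diversity of recommendations. For stationary points of submodular objectives, the general guarantee is $1/2$ [12, 13]. To our knowledge, the exponent $1/\alpha$ in our guarantees, and its optimality, are new.

**Techniques.** Our first lemma is an asymmetric variant of the classical entropy proof of edge isoperimetry [14]. The second uses the decomposition of a monotone allocation into posted prices [15]. That a delocalized maximizer has many near-competitors is known for Gaussian fields as the multiple-valleys phenomenon [16]. Our algorithm uses the Poisson relaxation of [17] and pipage rounding [18]. The hardness proof adapts the iterated reduction from set cover to maximum coverage in [6].

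## 2 Model and Preliminaries

Fix a user context. An *environment* consists of $M$ advertisers and a finite set $\mathcal X$ of feeds. Feed $x$ has organic welfare $h(x)\ge0$ and gives advertiser $i$ a CTR $q_i(x)\ge0$. Its welfare under bids $B=(b_1,\dots,b_M)$ is

$$V(x,B)=h(x)+\sum_i b_iq_i(x).$$

The functions $h$ and $q$ are arbitrary, so all permutation externalities are allowed. Bids are independent draws from a distribution $F$ on $[0,\infty)$ with finite positive mean. We write $v$ for one draw, $u(t)=\Pr[v>t]$, and $\bar v\le\infty$ for the top of the support.

### 2.1 Ranges and generators

A range $R$ is a list of feeds, possibly with repeats. Its welfare is $W(R)=\mathbb E\max_{x\in R}V(x,B)$, where an empty maximum is $0$. Let $\mathrm{OPT}_K=\max_{|R|\le K}W(R)$. With $S(B,t)=\{x:V(x,B)>t\}$, we have

$$W(R)=\mathbb E\int_0^\infty \mathbf 1\{R\cap S(B,t)\neq\emptyset\}\,dt,\tag{1}$$

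so $W$ is monotone and submodular.

A *per-rollout policy* $\pi=(\pi_1,\dots,\pi_K)$ draws feeds $x_k\sim\pi_k$ independently. A *shared policy* draws every feed from one distribution. In both cases the training objective is $J(\pi)=\mathbb E\,W(R)$, and the resulting auction is strategyproof. The best per-rollout policy attains $\mathrm{OPT}_K$. For a shared policy with $n$ draws, the integrand in (1) has expectation $1-(1-\pi(S))^n$, so $J$ is concave.

### 2.2 The tail index

Define

$$\xi=\xi(F)=\limsup_{\tau\uparrow\bar v}\frac{\mathbb E(v-\tau)_+}{\mathbb E[v\,\mathbf 1\{v>\tau\}]}\in[0,1].$$

The ratio is the share of the gains from trade that a buyer keeps at posted price $\tau$. Bounded, exponential and lognormal distributions have $\xi=0$.

We call $F$ *regularly varying with exponent* $\alpha>1$ if $u(yt)/u(t)\to y^{-\alpha}$ as $t\to\infty$, for each $y>0$. Pareto distributions are examples. Let $a_j$ be the expected maximum of $j$ bids. We use three standard facts about such $F$ [19, Chapters 0 and 2; 20, Section VIII.8].

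- **(R1)** $u(t)=t^{-\alpha+o(1)}$ and $\int_\tau^\infty u\sim\tau u(\tau)/(\alpha-1)$. Hence $\xi=1/\alpha$.
- **(R2)** $a_j=j^{\xi+o(1)}$, and $a_j/a_K\to s^{\xi}$ whenever $K\to\infty$ and $j/K\to s>0$.
- **(R3)** For fixed $j$, the sum of $j$ bids and their maximum both have tail $(j+o(1))u(t)$.

## 3 The Value of Coordinating Rollouts

Fix $c>0$. Let $\rho_K$ be the infimum, over all environments with $\mathrm{OPT}_K>0$, of the welfare of the best shared policy with $\lceil cK\rceil$ draws divided by $\mathrm{OPT}_K$. The environment may depend on $K$. The case $c=1$ compares equal budgets.

**Theorem 1 (Shared policies).** *Let $s=1-e^{-c}$.*

*(a) For every $F$,*

$$\frac{(1-s)\,\xi}{e}\;\le\;\limsup_{K\to\infty}\,(1-\rho_K)\;\le\;1-s^{\xi}.$$

*In particular, $\rho_K\to1$ if and only if $\xi=0$.*

*(b) If $F$ is regularly varying with exponent $\alpha>1$, then $\rho_K\to s^{1/\alpha}$.*

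*(c) If $F$ is lognormal with log-standard deviation $\sigma$, then*

$$1-\rho_K=(1+o(1))\,\frac{\sigma\ln(1/s)}{\sqrt{2\ln K}}.$$

For the bid distributions used in [1], with $c=1$, the theorem and its proof give the following.

| Bid distribution | $\xi$ | Worst-case loss $1-\rho_K$ |
|---|---|---|
| Pareto, $\alpha=1.5$ | $2/3$ | $0.263\ldots+o(1)$ |
| Lognormal | $0$ | $(0.458\ldots+o(1))\,\sigma/\sqrt{2\ln K}$ |
| Exponential or uniform | $0$ | $O(1/\ln K)$ |

The guarantee comes from a structural property of ranges. Given a sublist $H$ of $R$, called the *core*, let $R_s$ contain $H$ and, independently with probability $s$, each other entry of $R$. Submodularity alone gives $\mathbb E\,W(R_s)\ge sW(R)$.

**Theorem 2 (Thinning).** *For every $F$, $s\in(0,1)$ and $\eta>0$ there is a constant $C$ with the following property. In every environment, every range $R$ has a core of at most $C$ entries such that*

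$$\mathbb E\,W(R_s)\ge(s^{\xi}-\eta)\,W(R).$$

The core size depends on neither $|R|$ nor $M$. Thinning an optimal range at a rate slightly below $s$ also gives a scaling law, $\mathrm{OPT}_{\lfloor sK\rfloor}\ge(s^\xi-o(1))\,\mathrm{OPT}_K$, uniformly over environments.

**Proof Idea.** The *margin* of an entry is the welfare lost by deleting it. The proof, given in Appendix A, has five steps.

1. **Rare convex events have pivotal bidders (Lemma 1).** The event that a feed wins by a given amount is convex. We bound its probability by the boundary crossed when one bid changes. If the event is rare, the part of the boundary crossed by raising a competitor's bid gets a vanishing coefficient.
2. **Reduction to posted prices (Lemma 2).** The displayed CTR is monotone in an advertiser's own bid. The boundary terms are therefore mixtures of posted-price surpluses.
3. **The margin inequality (Lemmas 3 and 4).** It follows that the margins of all rarely winning entries sum to at most $(\xi+o(1))W(R)$.
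4. **A differential inequality (Lemma 5).** The core consists of the entries that are often near the top. With high probability, all other entries still win rarely after thinning. Hence $f(s)=\mathbb E\,W(R_s)$ nearly satisfies $sf'(s)\le\xi f(s)$.
5. **From thinning to sampling (Theorem 1).** A shared policy spends vanishing mass to secure the core and spreads the rest evenly over the optimal range.

## 4 Finding a Good Range

### 4.1 The approximability threshold

Suppose the candidate feeds are listed explicitly and we can sample from $F$. We allow any matroid constraint on the range. This covers both the constraint $|R|\le K$ and the requirement that feeds have distinct first items.

**Theorem 3 (Approximability).** *Fix $F$ with $\xi<1$, and fix $\eta>0$.*

*(a) Under any matroid constraint, a randomized polynomial-time algorithm finds a feasible range whose expected welfare is at least $(1-1/e)^{\xi}-\eta$ times the optimum.*

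*(b) If $F$ is regularly varying with exponent $\alpha>1$, no randomized polynomial-time algorithm achieves $(1-1/e)^{1/\alpha}+\eta$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even for the constraint $|R|\le K$, with $h=0$ and CTRs in $\{0,1\}$.*

Thus every fixed distribution with $\xi=0$ admits a polynomial-time approximation scheme, including lognormal distributions and bounded distributions with atoms. Under Pareto bids, letting feeds share advertisers rules out such a scheme.

### 4.2 Stationary points of per-rollout training

A per-rollout policy is *stationary* if it satisfies the first-order conditions for maximizing $J$ over the product of simplices. Since $J$ is multilinear, this means that each $\pi_k$ is supported on best responses to the other rollouts.

**Theorem 4 (Stationary points).** *(a) For every $F$, every stationary policy satisfies*

$$J(\pi)\ge\Big(\frac1{1+\xi}-o(1)\Big)\mathrm{OPT}_K$$

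*as $K\to\infty$, uniformly over environments.*

*(b) Let $F$ be regularly varying with exponent $\alpha>1$, and let $\eta>0$. For arbitrarily large $K$, some environment has a strict local maximum of $J$ with value at most $(2^{-1/\alpha}+\eta)\,\mathrm{OPT}_K$.*

When $\xi=0$, all stationary points are asymptotically optimal. For Pareto bids with $\alpha=1.5$, the limiting worst case lies between $0.6$ and $0.63$. By concavity, every stationary point of shared-policy training attains at least $0.736$ in the same limit. Per-rollout policies therefore have a better optimum but worse local maxima. Proofs are in Appendix B.

## 5 Discussion and Conclusion

With independent bids, the worst-case value of coordinating many rollouts is governed by a one-buyer statistic of the bid distribution. The guarantees extend to advertisers whose distributions come from a fixed finite family, up to scaling, with $\xi$ the largest index in the family. One only needs to take a maximum over advertisers in Lemma 3.

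Independence cannot be dropped, even for bounded bids. For even $K$, index advertisers by the subsets $A\subseteq[K]$ of size $K/2$. Let feed $j$ have CTRs $\mathbf 1\{j\in A\}$, and let the bids be $\mathbf 1\{k\in A\}$ for one uniformly random $k$. Each bid is a fair coin, yet feed $k$ has more than twice the welfare of any other feed. A shared policy with $K$ draws then loses at least $1/(2e)-o(1)$.

The results have three limits. They are asymptotic, and our error terms are too large to be useful at $K=32$, the training size in [1]. They concern unrestricted policies, and a neural parametrization may add stationary points. Finally, Theorem 4 leaves a gap: we conjecture, but have not proved, that $2^{-1/\alpha}$ is the exact constant.

## A Proofs From Section 3

For $L>2$ and $y\in(0,1]$, let $w_L(y)=y\min\{1,\ln(1/y)/L\}$, and set $w_L(0)=0$. Define

$$\xi_L=\sup_{0\le\tau<\bar v}\frac{\int_\tau^\infty w_L(u(t))\,dt}{\mathbb E[v\,\mathbf 1\{v>\tau\}]},\qquad \varepsilon_L=\frac{\xi_L+2/L}{1-2/L}.$$

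Since $w_L(y)\le y$ and $\int_\tau^\infty u=\mathbb E(v-\tau)_+$, we have $\xi_L\le1$.

**Lemma 1 (Rare convex events).** *Let $A$ be a convex, relatively open subset of $\mathbb R_+^M$ with $p=\Pr[B\in A]\le e^{-L}$. Given $B_{-i}$, the section $\{t:(t,B_{-i})\in A\}$ is an interval. Let $d_i^-$ and $d_i^+$ be the probabilities that $b_i$ falls below it and above it, and set both to $0$ if it is empty. Then*

$$\Big(1-\frac2L\Big)p\le\sum_i\mathbb E\Big[w_L(1-d_i^-)+\frac{d_i^+}{L}\Big].$$

*Proof.* Assume $p>0$ and put $\ell=\ln(1/p)\ge L$. Let $\phi(y)=y\ln y$ and $\mathrm{Ent}(f)=\mathbb E\phi(f)-\phi(\mathbb Ef)$. Subadditivity of entropy [14] states that, for bounded $f\ge0$ and independent coordinates,

$$\mathrm{Ent}(f)\le\sum_i\mathbb E\,\mathrm{Ent}_i(f),$$

where $\mathrm{Ent}_i$ is taken over $b_i$ alone. We apply it to $f=\mathbf 1_A+p$.

If an event has probability $y$, its indicator plus $p$ has entropy

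$$\kappa(y)=y\phi(1+p)+(1-y)\phi(p)-\phi(y+p).$$

This function is concave and vanishes at $0$ and $1$. Its derivative is

$$\kappa'(y)=\ln(1+p)+p\ln(1+1/p)-1-\ln(y+p).$$

We need four estimates.

- $\kappa(p)\ge\phi(p)-\phi(2p)=p(\ell-2\ln2)\ge p(\ell-2)$.
- The quantity $\ln(1+p)+p\ln(1+1/p)$ increases in $p$ and is below $1/2$ at $p=e^{-2}$. So $\kappa'(0)\le\ell$, and hence $\kappa(y)\le\ell y$.
- The function $y\ln(1/y)-\kappa(y)$ vanishes at $0$ and $1$ and has second derivative $1/(y+p)-1/y<0$. So $\kappa(y)\le y\ln(1/y)$.
- Since $\kappa'(1)\ge-1$, we have $\kappa(1-d)\le d$.

The second and third estimates give $\kappa(y)\le\ell\,w_L(y)$. The function $d\mapsto\kappa(1-d)$ is concave and vanishes at $0$, so it is subadditive. On a nonempty section, therefore,

$$\mathrm{Ent}_i(f)=\kappa(1-d_i^--d_i^+)\le\ell\,w_L(1-d_i^-)+d_i^+.$$

On an empty section, $\mathrm{Ent}_i(f)=0$. Since $\mathrm{Ent}(f)=\kappa(p)\ge p(\ell-2)$, dividing by $\ell\ge L$ proves the lemma. ∎

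**Lemma 2 (Reduction to posted prices).** *Let $U(B)$ be a maximum of finitely many affine functions with nonnegative coefficients and nonnegative constant terms. Suppose $\psi\ge0$ satisfies $\int_\tau^\infty\psi\le\beta\,\mathbb E[v\mathbf 1\{v>\tau\}]$ for all $\tau\ge0$. Then*

$$\sum_i\mathbb E\int_0^\infty\psi(t)\,\partial_iU(t,B_{-i})\,dt\le\beta\,\mathbb E\,U(B).$$

*Proof.* Take $\partial_i$ to be the left derivative, set to $0$ at $t=0$. For fixed $B_{-i}$, convexity makes $\partial_iU(t,B_{-i})$ a nonnegative combination of steps $\mathbf 1\{t>\tau\}$ with $\tau\ge0$. Applying the hypothesis to each step bounds the $i$th summand by $\beta\,\mathbb E[b_i\,\partial_iU(B)]$.

If the affine function $h+\sum_iq_ib_i$ attains the maximum at $B$, then $\partial_iU(B)\le q_i$ for every $i$. Hence $\sum_ib_i\,\partial_iU(B)\le U(B)$. ∎

For a range $R=(x_1,x_2,\dots)$, define

$$G_k(B)=V(x_k,B)-\max_{j\ne k}V(x_j,B),\qquad p_k=\Pr[G_k>0],\qquad m_k=\mathbb E(G_k)_+.$$

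Thus $m_k$ is the margin of entry $k$. The events $\{G_k>0\}$ are disjoint, so $\sum_kp_k\le1$ and $\sum_km_k\le W(R)$.

**Lemma 3 (Margin inequality).** *For every range $R$ and every $L>2$,*

$$\sum_{k:\;p_k\le e^{-L}}m_k\le\varepsilon_L\,W(R).$$

*Proof.* Fix $k$ with $p_k\le e^{-L}$. The function $G_k$ is continuous and concave, so Lemma 1 applies to $A=\{G_k>z\}$ for each $z>0$. Integrated over $z$, its left side becomes $(1-2/L)m_k$.

For the right side, fix $i$ and $B_{-i}$, and let $g(t)=G_k(t,B_{-i})$. This function is concave and piecewise linear. Consider a nonempty section $\{g>z\}$.

- If it contains $0$, then $w_L(1-d_i^-)=w_L(1)=0$. Otherwise its left endpoint $t$ solves $g(t)=z$ on the strictly increasing part of $g$, and $1-d_i^-=u(t)$.
- If it is unbounded, then $d_i^+=0$. Otherwise its right endpoint $t$ solves $g(t)=z$ on the strictly decreasing part, and $d_i^+=\Pr[v\ge t]$. This equals $u(t)$ for all but countably many $t$.

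Substituting $z=g(t)$ on each part gives

$$\int_0^\infty\Big[w_L(1-d_i^-)+\frac{d_i^+}L\Big]dz=\int_{\{g>0\}}\Big[w_L(u(t))\,(g'(t))_++\frac{u(t)}{L}\,(-g'(t))_+\Big]dt.$$

Let $V_1\ge V_2$ be the two largest welfares in the list, with $V_2=0$ if there is only one entry. On the open set $\{G_k>0\}$ we have $G_k=V_1-V_2$. Both $V_1$ and $V_2$ are nondecreasing in each bid. Almost everywhere on $\{g>0\}$, therefore,

$$(g')_+\le\partial_iV_1,\qquad(-g')_+\le\partial_i(V_1+V_2).$$

The sets $\{G_k>0\}$ are disjoint, so summing over $k$ gives

$$\Big(1-\frac2L\Big)\sum_{k:\;p_k\le e^{-L}}m_k\le\sum_i\mathbb E\int_0^\infty\Big[w_L(u(t))\,\partial_iV_1+\frac{u(t)}L\,\partial_i(V_1+V_2)\Big]dt,$$

with derivatives evaluated at $(t,B_{-i})$.

Lemma 2, with $U=V_1$ and $\beta=\xi_L$, bounds the first term by $\xi_LW(R)$. The function $V_1+V_2$ is a maximum over pairs of entries, or equals $V_1$ for a single entry, so Lemma 2 applies to it as well. With $\psi=u$ and $\beta=1$, it bounds the second term by $\mathbb E[V_1+V_2]/L\le2W(R)/L$. ∎

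**Lemma 4 (Size of $\varepsilon_L$).** *For every $F$, $\limsup_{L\to\infty}\varepsilon_L\le\xi$. For lognormal $F$, $\varepsilon_L\le(1+o(1))\sigma/\sqrt{2L}$. If $F$ has a density with nondecreasing hazard rate, then $\varepsilon_L\le3/(L-2)$.*

*Proof.* Fix $\eta>0$. Choose $\tau_0<\bar v$ beyond which the buyer's share is at most $\xi+\eta$. For $\tau\ge\tau_0$, the ratio defining $\xi_L$ is at most $\xi+\eta$. For $\tau<\tau_0$, it is at most

$$\frac{\int_0^\infty w_L(u(t))\,dt}{\mathbb E[v\mathbf 1\{v>\tau_0\}]},$$

which tends to $0$ by dominated convergence. This proves the first claim.

If $F$ has a density $F'$, then $\xi_L\le\beta$ whenever $w_L(u(t))\le\beta\,tF'(t)$ almost everywhere. A nondecreasing hazard rate gives $\ln(1/u(t))\le tF'(t)/u(t)$. Hence $\xi_L\le1/L$, which proves the third claim.

For the lognormal, rescale so that $t=e^{\sigma z}$. Let $\varphi$ and $Q$ be the standard normal density and upper tail. Then

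$$\frac{w_L(u(t))}{tF'(t)}=\sigma\,\frac{Q(z)}{\varphi(z)}\min\Big\{1,\frac{\ln(1/Q(z))}{L}\Big\}.$$

Choose $z_0>0$ such that $\ln(1/Q(z))\le(1+\eta)z^2/2$ for $z\ge z_0$. For such $z$, the bounds $Q/\varphi\le1/z$ and $\min\{1,y\}\le\sqrt y$ show that the expression is at most $\sigma\sqrt{(1+\eta)/(2L)}$. For $z\le z_0$, we have $Q\ln(1/Q)\le1-Q$, and $(1-Q)/\varphi$ is bounded. So the expression is $O(1/L)$ there. ∎

**Lemma 5 (Quantitative thinning).** *Let $L>2$, let $\theta=e^{-L}$, and let $r\ge1$ be an integer. Every range $R$ has a core of at most $2r/\theta$ entries such that, for all $s\in(0,1]$,*

$$\mathbb E\,W(R_s)\ge\Big(s^{\varepsilon_L}-\frac{2e^{-sr}}{\theta}\ln\frac1s\Big)W(R).$$

*Proof.* If $|R|\le r$, take $H=R$. Otherwise let $\mathrm{Top}(B)$ be the $r$ entries of largest welfare, with ties broken by index. Set

$$H=\{k:\Pr[k\in\mathrm{Top}(B)]>\theta/2\}.$$

These probabilities sum to $r$, so $|H|\le2r/\theta$.

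Let $f(y)=\mathbb E\,W(R_y)$. Differentiating in each inclusion probability gives

$$yf'(y)=\mathbb E\sum_{k\in R_y\setminus H}m_k(R_y).\tag{2}$$

Fix $y\in[s,1]$. Let $D=\Pr_B[\mathrm{Top}(B)\cap R_y=\emptyset]$, which is a function of $R_y$. Then $\mathbb ED\le(1-y)^r\le e^{-sr}$. By Markov's inequality,

$$\Pr[D>\theta/2]\le\delta:=2e^{-sr}/\theta.$$

An entry outside $\mathrm{Top}(B)$ can be the strict winner in $R_y$ only if all of $\mathrm{Top}(B)$ was deleted. Thus $p_k(R_y)\le\theta/2+D$ for every $k\in R_y\setminus H$.

When $D\le\theta/2$, Lemma 3 bounds the sum in (2) by $\varepsilon_LW(R_y)$. Otherwise the sum is at most $W(R)$. Hence $yf'(y)\le\varepsilon_Lf(y)+\delta W(R)$, and

$$\big(y^{-\varepsilon_L}f(y)\big)'\le\delta\,W(R)\,s^{-\varepsilon_L}/y.$$

Integrating over $[s,1]$ and using $f(1)=W(R)$ proves the lemma. ∎

**Proof of Theorem 2.** By Lemma 4, choose $L$ with $s^{\varepsilon_L}\ge s^\xi-\eta/2$. Then choose $r$ so that the error term in Lemma 5 is at most $\eta/2$. ∎

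From now on, for large $K$, put

$$\theta_K=\frac{\ln^5K}{K},\qquad L_K=\ln\frac1{\theta_K}\sim\ln K.$$

**Proof of Theorem 1.** *The guarantee.* Let $n=\lceil cK\rceil$, and let $R^*$ be an optimal range without repeats. Apply Lemma 5 with $L=L_K$ and $r=\lceil4\ln K/s\rceil$. The core has size $O(K/\ln^4K)$.

Give each core feed probability $2\ln K/n$. This uses total mass $\beta=O(\ln^{-3}K)$. Give every other feed of $R^*$ probability $(1-\beta)/K$, and assign any remaining mass arbitrarily.

The $n$ draws miss a set $S$ with probability

$$(1-\pi(S))^n\le\prod_{x\in S}e^{-n\pi(x)}.$$

By (1), $J(\pi)$ is therefore at least the expected welfare obtained by including each $x$ independently with probability $1-e^{-n\pi(x)}$. In that experiment the whole core is included with probability at least $1-1/K$. Each other feed of $R^*$ is included with probability at least

$$s'=1-e^{-c(1-\beta)}=s-O(\ln^{-3}K).$$

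For large $K$ we have $s'\ge s/2$ and $\varepsilon_{L_K}\le2$, and the error term of Lemma 5 at rate $s'$ is $O(1/K)$. Therefore

$$\rho_K\ge s^{\varepsilon_{L_K}}-O(\ln^{-3}K),$$

where the constant depends only on $c$. With Lemma 4, this proves all the upper bounds on $1-\rho_K$, including those in the table.

*Tightness.* Take $K$ advertisers and $K$ feeds, where feed $i$ shows only ad $i$, with CTR $1$ and $h=0$. Then $\mathrm{OPT}_K=a_K$. The increments

$$a_j-a_{j-1}=\int_0^\infty(1-u)^{j-1}u\,dt\tag{3}$$

are nonincreasing in $j$. Any shared policy draws at most $K(1-(1-1/K)^n)$ distinct feeds in expectation. By Jensen's inequality,

$$\rho_K\le a_{j_K}/a_K\quad\text{for an integer }j_K=sK+O(1).$$

Part (b) now follows from (R2).

For (a), assume $\xi>0$, so that $\bar v=\infty$. Let $\tau\to\infty$ along a sequence on which the buyer's share tends to $\xi$, and put $K=\lceil1/u(\tau)\rceil$. Then

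$$a_K\le\tau+K\,\mathbb E(v-\tau)_+\le K\,\mathbb E[v\mathbf 1\{v>\tau\}].$$

On the other hand, (3) gives

$$a_K-a_{j_K}\ge(K-j_K)\,(1-u(\tau))^K\,\mathbb E(v-\tau)_+.$$

Since $(1-u(\tau))^K\to1/e$, the relative loss is at least $(1-s)\xi/e-o(1)$.

For (c), let $Y$ be the maximum of $j$ bids, and use the notation of Lemma 4. By (3),

$$j(a_j-a_{j-1})=\mathbb E\big[u(Y)/F'(Y)\big]=\sigma\,\mathbb E\big[Y\cdot(Q/\varphi)(\sigma^{-1}\ln Y)\big].$$

Fix $\eta>0$ and put $z_j=(1+\eta)\sqrt{2\ln j}$. We have $a_j\ge1$ and

$$\mathbb E[Y\mathbf 1\{Y>e^{\sigma z_j}\}]\le je^{\sigma^2/2}Q(z_j-\sigma)\to0.$$

The Mills ratio $Q/\varphi$ is decreasing and asymptotic to $1/z$. Hence $1-a_{j-1}/a_j\ge(1-o(1))\,\sigma/(jz_j)$. Multiplying the ratios $a_{j-1}/a_j$ over $j_K<j\le K$, and then letting $\eta\to0$, gives

$$a_{j_K}/a_K\le1-(1-o(1))\,\frac{\sigma\ln(1/s)}{\sqrt{2\ln K}}.\qquad∎$$

## B Proofs From Section 4

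**Proof of Theorem 3(a).** Delete the feeds that are infeasible on their own. Let $N$ be the number remaining, let $\mathrm{OPT}$ be the constrained optimum, and let $\mu=\mathbb Ev$. Every feed satisfies $h(x)+\mu\sum_iq_i(x)\le\mathrm{OPT}$.

*Estimating $W$.* Put $E(\tau)=\mathbb E(v-\tau)_+$, so that $E'=-u$ almost everywhere. Since $\xi<1$, there is $\beta>0$ with $\tau u(\tau)\ge\beta E(\tau)$ for all large $\tau$. Thus $\tau^\beta E(\tau)$ is eventually nonincreasing, and $E(\tau)=O(\tau^{-\beta})$.

Capping all bids at $\Lambda\ge\mu$ changes each $W(R)$ by at most $N\,\mathrm{OPT}\,E(\Lambda)/\mu$. This is at most $\eta\,\mathrm{OPT}$ for some $\Lambda=\mathrm{poly}(N/\eta)$. Capped welfares are at most $(\Lambda/\mu)\,\mathrm{OPT}$.

Let $\widehat W$ be the empirical capped welfare. By Hoeffding's inequality and a union bound over the $2^N$ sets of feeds, polynomially many samples give $|\widehat W-W|\le\eta\,\mathrm{OPT}$ everywhere, with probability at least $1-\eta$. By (1),

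$$\widehat W(R)=\sum_S\omega_S\,\mathbf 1\{R\cap S\ne\emptyset\}$$

for polynomially many explicit sets $S$ and weights $\omega_S\ge0$.

*Optimizing.* Take $C$ from Theorem 2 with $s=1-1/e$. For each feasible $H$ with $|H|\le C$, consider the concave function

$$\Psi_H(y)=\sum_{S\cap H\ne\emptyset}\omega_S+\sum_{S\cap H=\emptyset}\omega_S\Big(1-e^{-\sum_{x\in S}y_x}\Big).$$

Maximize it, to within $\eta\,\mathrm{OPT}$, over the polytope of the matroid contracted by $H$. Keep the best pair $(H,y)$.

Suppose $H$ is the core of an optimal range $R^*$ and $y$ is the indicator of $R^*\setminus H$. Then $\Psi_H(y)=\mathbb E\,\widehat W(R^*_s)$. So the pair we keep has value at least $(s^\xi-3\eta)\,\mathrm{OPT}$.

Pipage rounding [18] turns a point $y$ of a matroid polytope into an independent set $I$. For any submodular objective, the expected value of $I$ is at least that of including each element $x$ independently with probability $y_x$. Since $1-y_x\le e^{-y_x}$, we obtain $\mathbb E\,\widehat W(H\cup I)\ge\Psi_H(y)$. Output $H\cup I$ and rescale $\eta$. ∎

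Both negative results use one construction. Given a set system on $n$ elements, take $T$ disjoint copies. Make each element an advertiser and each set a feed, with $h=0$ and with the indicator of the set as its CTR vector.

**Lemma 6 (Coverage environments).** *Let $F$ be regularly varying with exponent $\alpha>1$, and let $T=T_0\,n^{\lceil18\alpha\rceil}$. A range covering $j$ elements satisfies*

$$a_j\le W(R)\le a_j+o(a_T)$$

*as $T_0\to\infty$, uniformly over set systems and ranges.*

*Proof.* Let $Z$ be the largest, over all copies, of the second-highest bid in the copy, with $Z=0$ if $n=1$. The welfare of the best feed lies between the highest covered bid and that bid plus $nZ$.

By (R1),

$$\Pr[Z>z]\le Tn^2u(z)^2=O(Tn^2z^{-3\alpha/2}),$$

so $\mathbb EZ=O((Tn^2)^{2\xi/3})$. By (R2), $a_T\ge T^{5\xi/6}$ for large $T$. Hence

$$n\,\mathbb EZ/a_T=O(n^{3}T^{-\xi/6})=O(T_0^{-\xi/6}).\qquad∎$$

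**Proof of Theorem 3(b).** Suppose such an algorithm exists. Its welfare never exceeds $\mathrm{OPT}_K$. So there are constants $\lambda>1$ and $\delta\in(0,1)$ such that, with probability bounded away from zero, it achieves ratio at least $(1-e^{-\lambda}+2\delta)^\xi$.

Take a set system that can be covered by $k$ sets. Run the algorithm on the environment of Lemma 6, with $K=Tk$ and $T_0$ a large constant. Here $\mathrm{OPT}_K\ge a_{Tn}$. By Lemma 6 and (R2), a successful run leaves at most an $e^{-\lambda}-\delta$ fraction of the elements uncovered. This condition can be checked, so repetition makes the failure probability negligible.

Suppose copy $i$ uses $\beta_ik$ sets and has a fraction $y_i$ of its elements uncovered. The average of the $\beta_i$ is at most $1$. By convexity, the average of $e^{-\lambda\beta_i}$ is at least $e^{-\lambda}$. Some copy therefore satisfies

$$y_i\le e^{-\lambda\beta_i}-\delta.$$

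This implies both $y_i<1$ and $\lambda\beta_i\le\ln(1/\delta)$. Keep the sets of that copy, delete the elements they cover, and repeat. The remaining elements can still be covered by $k$ sets.

The process ends within $n$ rounds, where $n$ is the original number of elements. At least one element survives until the last round, so the values $\lambda\beta_i$ from the earlier rounds sum to at most $\ln n$. The resulting cover has size at most

$$\frac k\lambda\Big(\ln n+\ln\frac1\delta\Big).$$

Trying every $k$ approximates set cover within $(1/\lambda+o(1))\ln n$. Approximating set cover within $(1-\epsilon)\ln n$ is NP-hard for every $\epsilon>0$ [21]. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

**Proof of Theorem 4(a).** Draw $R=(x_1,\dots,x_K)$ from a stationary policy, so that $m_k$ and $p_k$ are functions of $R$. Let $\lambda_k$ be the largest expected gain from adding one fixed feed to the rollouts other than $k$. Stationarity says that $\mathbb E[m_k\mid x_k]=\lambda_k$ almost surely.

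Put $\lambda=\min_k\lambda_k$. By submodularity, adding any fixed feed to $R$ gains at most $\lambda$ in expectation. Adding the feeds of an optimal range gives

$$\mathrm{OPT}_K\le J+K\lambda.\tag{4}$$

Call rollout $k$ *typical* if $\mathbb E[p_k\mid x_k]\le\ln K/K$. This event depends only on $x_k$. Since $\sum_kp_k\le1$, the expected number of atypical rollouts is at most $K/\ln K$. Thus

$$K\lambda\Big(1-\frac1{\ln K}\Big)\le\mathbb E\sum_{k\text{ typical}}m_k.\tag{5}$$

By Lemma 3, the terms with $p_k\le\theta_K$ contribute at most $\varepsilon_{L_K}J$.

For the other terms, fix $B$ and $t$, and write $S=S(B,t)$ and $y_j=\pi_j(S)$. By (1), $m_k$ is the integral over $(B,t)$ of the indicator that $x_k$ is the only entry in $S$. Given a typical $x_k$, Markov's inequality gives $\Pr[p_k>\theta_K\mid x_k]\le\ln^{-4}K$. So the conditional probability that $p_k>\theta_K$ and no other entry lies in $S$ is at most

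$$\min\Big\{\ln^{-4}K,\ \prod_{j\ne k}(1-y_j)\Big\}\le\frac1{\ln^2K}\prod_{j\ne k}\Big(1-\frac{y_j}2\Big).$$

Here we used $\min\{a,b\}\le\sqrt{ab}$ and $\sqrt{1-y}\le1-y/2$. Next,

$$\sum_ky_k\prod_{j\ne k}\Big(1-\frac{y_j}2\Big)\le2\Big(1-\prod_j(1-y_j)\Big),$$

because the left side is twice the probability that exactly one of $K$ independent events, with probabilities $y_j/2$, occurs. The right side integrates over $(B,t)$ to $2J$.

Hence the right side of (5) is at most $(\varepsilon_{L_K}+2\ln^{-2}K)J$. By Lemma 4, $K\lambda\le(\xi+o(1))J$, and (4) completes the proof. ∎

**Proof of Theorem 4(b).** Consider a set system built on a $d\times d$ grid, with $d\ge2$. Each *row set* consists of a grid row and one private element. Each *column set* consists of a grid column and $d-1$ private elements. The row sets together cover $d(d+1)$ elements, and the column sets cover $d(2d-1)$.

Take $T$ copies, let $K=Td$, and let $R$ consist of all row sets. By Lemma 6 and (R2), as $T_0\to\infty$,

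$$\frac{W(R)}{\mathrm{OPT}_K}\le\Big(\frac{d+1}{2d-1}\Big)^{\xi}+o(1).$$

This is below $2^{-\xi}+\eta$ once $d$, and then $T_0$, is large enough.

It remains to show that $R$ is a strict local maximum. Replacing a row set by any other feed uncovers $d+1$ elements and then covers at most $d$ uncovered ones. The swap affects at most two copies, so fix two copies that contain all the changes.

Let $P$ be the distribution function of the best welfare in one copy before the swap. Let $\widetilde P$ be that of the best welfare in the two chosen copies after it. The best welfare in a group of copies lies between the maximum and the sum of the covered bids. The swap reduces the number of covered elements, so (R3) gives a $z_0$ with $\widetilde P(z)>P(z)^2$ for all $z\ge z_0$.

Choose $z_1>z_0$ with $P(z_1)>P(z_0)$. The swap changes the welfare by

$$\int_0^\infty P^{T-2}\,(P^2-\widetilde P)\,dz\;\le\; z_0\,P(z_0)^{T-2}-P(z_1)^{T-2}\int_{z_1}^\infty(\widetilde P-P^2)\,dz,$$

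which is negative for large $T$.

Up to symmetry, the number of kinds of swap does not depend on $T$. So for large $T$ every swap strictly lowers welfare. At the deterministic policy that outputs $R$, every feasible directional derivative of the multilinear function $J$ is then strictly negative. This policy is a strict local maximum. ∎
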